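# Secure Omniscience of Tree-PIN Sources with Biased Symbols and a Linear Wiretapper: A Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vippathalla, Chan, Kashyap and Zhou proved that secure omniscience attains the wiretap secret key capacity of a tree-PIN source with uniform symbols and a linear wiretapper. We determine how far uniformity can be relaxed. Let each edge carry i.i.d. symbols with a prescribed non-degenerate law on a finite field, and call the edge *biased* if this law is not uniform on a coset of an additive subgroup. If the biased edges share a vertex, the duality holds for every linear wiretapper. Otherwise, for suitable edge lengths and a suitable linear wiretapper, the key capacity is arbitrarily large while every omniscience scheme, however interactive, leaves an exponentially small rate of secrecy. For irreducible sources with one uniform symbol per edge, we also find the least block length for perfect omniscience with minimum leakage.

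## I. Introduction

Csiszár and Narayan [1] showed that, against a wiretapper without side information, users can obtain a secret key of maximum rate by first recovering the whole source. Chan et al. [2] allowed side information and asked for the omniscience scheme that leaks the least. Whatever such a scheme keeps secret can be turned into a key. One speaks of *duality* when this key attains the wiretap secret key capacity.

Vippathalla et al. [3] proved duality for pairwise independent networks (PIN) on trees, with uniform edge symbols and a wiretapper who sees arbitrary linear combinations of them. They conjectured that it holds for all finite linear sources. Non-uniform edges were treated in [5], but for a wiretapper who observes each edge through a separate channel.

Negative evidence has come from sources without linear structure. In [4], duality is shown to fail for a two-user source when only two messages are allowed. Ozols, Smith and Smolin [6] studied a closely related problem with unlimited interaction. Following the construction of secret keys from bound entanglement [7], they used partial transposition to design distributions that yield a key only if the users may keep their leftover data private.

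In this paper we keep the tree and the linear wiretapper of [3] and change only the laws of the symbols. The outcome is all or nothing. If the biased edges meet at one vertex, the capacity formula and the duality of [3] extend. If two biased edges are disjoint, some linear wiretapper is almost harmless for key agreement, yet learns almost everything from any omniscience scheme. Bits with an arbitrarily small bias on a path of three edges are enough. The conjecture of [3] assumes uniform symbols and is not settled here.

The main tool is a single-letter lower bound on leakage that holds for any number of rounds. It rests on the cut-and-paste property of protocols [8] and is inspired by the partial transposition in [6], [7].

We also consider a question of [3] about the block length needed for optimal perfect omniscience. Logarithmic upper bounds appear in [3] and, for keys of positive rate, in [9]. For one uniform symbol per edge, we show that the answer is a critical exponent in the sense of Crapo and Rota [10].

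Section II sets up the problem. Section III states the main results and Section IV proves them. Section V treats block length, and Section VI lists open problems.

## II. Problem formulation

Each user $i\in V$ observes $Z_i^n$ and the wiretapper observes $Z_{\rm w}^n$, where the superscript denotes $n$ i.i.d. realizations of a finite source. The users have independent private randomness. They communicate in public for any number of rounds, producing a transcript $F$. Logarithms are to base 2.

### A. Secure omniscience

In an *omniscience scheme*, every user recovers $Z_V^n$ with probability tending to one. The minimum leakage rate is
$$R_{\rm L}:=\inf\ \limsup_{n}\tfrac1n I(F\wedge Z_V^n\mid Z_{\rm w}^n),$$
where the infimum is over omniscience schemes. We also use the largest rate of secrecy that survives omniscience,
$$C_{\rm O}:=H(Z_V|Z_{\rm w})-R_{\rm L}=\sup\ \liminf_n\tfrac1n H(Z_V^n\mid F,Z_{\rm w}^n).$$

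### B. Secret key agreement

Here the users must agree, with probability tending to one, on a key $K\in\mathcal K$ with $\log|\mathcal K|-H(K|F,Z_{\rm w}^n)\to0$. The supremum of the achievable rates $\frac1n\log|\mathcal K|$ is the wiretap secret key capacity $C_{\rm W}$. When $Z_{\rm w}$ is constant it is written $C_{\rm S}$. Duality is the equality $C_{\rm O}=C_{\rm W}$.

### C. Tree-PIN source with biased symbols

Fix a tree $(V,E)$, a field $\mathbb F_q$ and, for each edge $e$, a law $P_e$ on $\mathbb F_q$ with positive entropy. Edge $e$ carries a vector $Y_e$ of $n_e$ i.i.d. symbols with law $P_e$, and different edges are independent. Each user observes the vectors on its incident edges. With $X=(Y_e:e\in E)$, a *linear wiretapper* observes $Z_{\rm w}=XW$ for a matrix $W$ over $\mathbb F_q$.

This source is a Markov chain on a tree, so $C_{\rm S}=\min_eH(Y_e)$ by [1]. The model of [3] is the case in which every $P_e$ is uniform.

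**Definition 1.** A law on $\mathbb F_q$ is *biased* unless it is uniform on a coset of a subgroup of $(\mathbb F_q,+)$. An edge $e$ is biased if $P_e$ is.

### D. Motivating example

Take a path whose edges are $a,c,b$ in this order, and let every symbol be a Bernoulli$(1/3)$ bit. Let $\mathbf A$ and $\mathbf B$ consist of $k$ bits of $Y_a$ and $Y_b$ respectively, and put
$$Z_{\rm w}=(\mathbf A+\mathbf B,\ \mathbf AN+Y_c).$$
Here $N$ is a random binary matrix with slightly fewer than $H(\mathbf A|\mathbf A+\mathbf B)$ columns, and $Y_c$ is padded with zeros. The hash $\mathbf AN$ hides $Y_c$, which can therefore supply a key.

For $Y_c$ to stay hidden after omniscience, the transcript must fit two realizations $(x,y)$ and $(x',y')$ of $(\mathbf A,\mathbf B)$ that go with different values of $Y_c$. The hash forces these to look like conditionally independent samples given their common sum. The crossed pair $(x,y')$ then equals $(0,0)$ in a fraction
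$$\tfrac59\left(\tfrac45\right)^2+\tfrac49\left(\tfrac12\right)^2=\tfrac{21}{45}$$
of the positions, whereas the typical fraction is $\frac{20}{45}$. The crossed pair is thus exponentially unlikely. Section IV shows that such transcripts can carry very little probability.

## III. Main results

We begin with two upper bounds on $C_{\rm O}$, that is, two lower bounds on $R_{\rm L}$. Both apply to every source of Section II-C.

**Proposition 1.** $C_{\rm O}\le C_{\rm W}\le\min_{e\in E}H(Y_e|Z_{\rm w})$.

The first inequality holds for all finite sources ([2, Theorem 1]; see also [4, Theorem 1]).

For the second bound, fix an edge $c$. Deleting it splits the tree into two *sides*. Let $Q=Y_c$, and let $S$ and $T$ collect the edge vectors within the first and second side. Then $Q,S,T$ are independent, and $Z_{\rm w}=\omega(Q,S,T)$ for a function $\omega$.

For values $g\ne g'$ of $Q$, call $(x,y,x',y')$ a *$(g,g')$-collision* if $\omega(g,x,y)=\omega(g',x',y')$. Define
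$$\gamma(g,g'):=\inf\prod_{j=1}^4\big(\mathbb E\,\phi_j(S,T)\big)^{1/4},$$
where the infimum is over non-negative functions that satisfy, on every $(g,g')$-collision,
$$\phi_1(x,y)\,\phi_2(x',y')\,\phi_3(x,y')\,\phi_4(x',y)\ge1.\tag{1}$$

**Proposition 2.** For every edge $c$,
$$C_{\rm O}\le\log\Big(1+\sum_{g\ne g'}\sqrt{P_Q(g)P_Q(g')}\;\gamma(g,g')\Big).$$

Our main result is the following dichotomy.

**Theorem 1.** Fix a tree, a finite field, and laws $(P_e)_{e\in E}$ of positive entropy.

(i) If some vertex is incident with every biased edge, then for all lengths $(n_e)$ and every linear wiretapper,
$$C_{\rm W}=\min_{e\in E}H(Y_e|Z_{\rm w}),\qquad R_{\rm L}=H(Z_V|Z_{\rm w})-C_{\rm W}.$$

(ii) Otherwise there are an edge $c$ and a constant $\kappa$ with the following property. For every integer $s\ge1$ there are lengths $n_e\le\kappa s$ and a linear wiretapper such that
$$C_{\rm S}=sH(P_c),\qquad C_{\rm W}\ge C_{\rm S}-2^{-s},\qquad R_{\rm L}\ge H(Z_V|Z_{\rm w})-2^{-s}.$$

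For uniform symbols, $H(Y_e|Z_{\rm w})$ equals the entropy of $Y_e$ given the maximal common function of $Y_e$ and $Z_{\rm w}$. Part (i) therefore contains both formulas of [3, Theorem 1].

Since $0\le C_{\rm O}\le C_{\rm W}\le C_{\rm S}$, the duality gap can never exceed $C_{\rm S}$. Part (ii) comes within $2^{1-s}$ of this limit. The gap there is at least a constant fraction of the entropy of the whole source.

**Corollary 1.** Suppose all symbols have the same law $P$, of positive entropy. Duality holds for all lengths and all linear wiretappers if and only if the tree is a star or $P$ is uniform on a coset of an additive subgroup.

The proof of part (ii) first brings an arbitrary biased law into a standard form. Fix a non-trivial additive character $\psi$ of $\mathbb F_q$, and write $\hat\mu(\xi)=\sum_x\mu(x)\psi(\xi x)$.

**Lemma 1.** If $P$ is biased, then some $\mathbb F_q$-linear combination of finitely many i.i.d. $P$-symbols has a law $\mu$ with full support, $\hat\mu\ge0$ and $\hat\mu(1)>0$.

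Lemma 1 is proved in the Appendix. The next lemma is the general form of the calculation in Section II-D. Distances between laws are measured in total variation.

**Lemma 2.** Let $A\sim\mu$ and $B\sim\nu$ be independent, where both laws have the three properties in Lemma 1. Put $\pi=\mu\times\nu$ and $h=H(A|A+B)$. There is $\delta\in(0,h)$ such that the following holds. If $A_1+B_1=A_2+B_2$, and the laws of $(A_1,B_1)$, $(A_2,B_2)$ and $(A_1,B_2)$ are all within $\delta$ of $\pi$, then
$$H(A_2|A_1,B_1)\le h-3\delta.$$

## IV. Proofs

We use two standard facts about protocols. Fix an edge $c$, with $Q,S,T$ as above, and extend the users' rules arbitrarily to situations of probability zero.

Let $\alpha_f(\mathbf g,\mathbf x)$ be the probability that the first side, holding $(Q^n,S^n)=(\mathbf g,\mathbf x)$, produces each of its messages in the transcript $f$ when shown the preceding part of $f$. Define $\beta_f(\mathbf g,\mathbf y)$ likewise for the second side. Then $\alpha_f(\mathbf g,\mathbf x)\beta_f(\mathbf g',\mathbf y)$ is the probability of $f$ when the two sides are run on these inputs. This is true even if $\mathbf g\neq\mathbf g'$, so
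$$\sum_f\alpha_f(\mathbf g,\mathbf x)\beta_f(\mathbf g',\mathbf y)\le1\quad\text{for all }\mathbf g,\mathbf g',\mathbf x,\mathbf y.\tag{2}$$

Next, given $Q^n$, the event $F=f$ is the intersection of an event on each side. The observations and private randomness of the two sides are therefore conditionally independent given $(Q^n,F)$. This gives the second fact.

**(G)** If a quantity computed on one side can be guessed on the other with error probability $\epsilon$, then it can be guessed from $(Q^n,F)$ with error probability at most $\epsilon$.

### A. Proof of Proposition 1

Only the second inequality needs proof. Apply (G) to the key estimates of the two endpoints of $e$. It shows that $K$ can be guessed from $(Y_e^n,F)$ with vanishing error. By secrecy and Fano's inequality,
$$\log|\mathcal K|-o(1)\le H(K|F,Z_{\rm w}^n)\le nH(Y_e|Z_{\rm w})+1+o(1)\log|\mathcal K|.\qquad\blacksquare$$

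### B. Proof of Proposition 2

For each $g\ne g'$, fix functions $\phi_j^{g,g'}$ satisfying (1), and put $\phi_j^{g,g}\equiv1$. Let
$$\Gamma=\sum_{g,g'}\sqrt{P_Q(g)P_Q(g')}\prod_{j=1}^4\big(\mathbb E\,\phi_j^{g,g'}\big)^{1/4}\ \ge 1.$$
It suffices to show that $C_{\rm O}\le\log\Gamma$.

Take an omniscience scheme with error probability $\epsilon_n\to0$. By (G), there are functions $\mathbf x_f(\cdot)$ and $\mathbf y_f(\cdot)$ such that the event
$$\mathcal E=\{S^n=\mathbf x_F(Q^n),\ T^n=\mathbf y_F(Q^n)\}$$
has probability at least $1-2\epsilon_n$. On $\mathcal E$, the pair $(Q^n,F)$ determines the whole source. In particular, $Z_{\rm w}^n=\mathbf w_F(Q^n)$, where $\mathbf w_f(\mathbf g)$ is obtained by applying $\omega$ coordinatewise to $(\mathbf g,\mathbf x_f(\mathbf g),\mathbf y_f(\mathbf g))$.

Put $p(\mathbf g,f)=\Pr(Q^n=\mathbf g,F=f,\mathcal E)$ and
$$\Lambda=\sum_{f,\mathbf w}\Big(\sum_{\mathbf g:\,\mathbf w_f(\mathbf g)=\mathbf w}\sqrt{p(\mathbf g,f)}\Big)^2=\sum_{\mathbf g,\mathbf g'}\ \sum_{f:\,\mathbf w_f(\mathbf g)=\mathbf w_f(\mathbf g')}\sqrt{p(\mathbf g,f)\,p(\mathbf g',f)}.$$
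Every law $r$ satisfies $H(r)\le2\log\sum_i\sqrt{r_i}$. Together with Jensen's inequality, this gives
$$H(Q^n|F,Z_{\rm w}^n,\mathcal E)\le\log\frac{\Lambda}{\Pr(\mathcal E)}.\tag{3}$$

We now show that $\Lambda\le\Gamma^n$. Fix $\mathbf g,\mathbf g'$, and let
$$\Phi_j(\mathbf x,\mathbf y)=\prod_{i=1}^n\phi_j^{g_i,g_i'}(x_i,y_i).$$
For $f$ in the inner sum, abbreviate $\mathbf x=\mathbf x_f(\mathbf g)$, $\mathbf y=\mathbf y_f(\mathbf g)$, $\mathbf x'=\mathbf x_f(\mathbf g')$ and $\mathbf y'=\mathbf y_f(\mathbf g')$. Writing $P(\cdot)$ for source probabilities, define
$$\begin{aligned}
m_1&=P(\mathbf x)P(\mathbf y)\,\alpha_f(\mathbf g,\mathbf x)\,\beta_f(\mathbf g,\mathbf y),&
m_2&=P(\mathbf x')P(\mathbf y')\,\alpha_f(\mathbf g',\mathbf x')\,\beta_f(\mathbf g',\mathbf y'),\\
m_3&=P(\mathbf x)P(\mathbf y')\,\alpha_f(\mathbf g,\mathbf x)\,\beta_f(\mathbf g',\mathbf y'),&
m_4&=P(\mathbf x')P(\mathbf y)\,\alpha_f(\mathbf g',\mathbf x')\,\beta_f(\mathbf g,\mathbf y).
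\end{aligned}$$
Then $p(\mathbf g,f)=P(\mathbf g)m_1$, $p(\mathbf g',f)=P(\mathbf g')m_2$, and $m_1m_2=m_3m_4$.

Evaluate each $\Phi_j$ at the pair that appears in $m_j$. Every coordinate with $g_i\neq g_i'$ is a $(g_i,g_i')$-collision, so $\Phi_1\Phi_2\Phi_3\Phi_4\ge1$. By Hölder's inequality,
$$\sum_f\sqrt{m_1m_2}\le\sum_f\prod_{j=1}^4(m_j\Phi_j)^{1/4}\le\prod_{j=1}^4\Big(\sum_fm_j\Phi_j\Big)^{1/4}.$$
In each of the last four sums, a transcript contributes a single pair of values of $(S^n,T^n)$. Summing over all pairs instead and using (2), we get
$$\sum_fm_j\Phi_j\le\mathbb E\,\Phi_j(S^n,T^n)=\prod_{i=1}^n\mathbb E\,\phi_j^{g_i,g_i'}.$$
Multiplying by $\sqrt{P(\mathbf g)P(\mathbf g')}$ and summing over $\mathbf g,\mathbf g'$ yields $\Lambda\le\Gamma^n$.

Finally, condition on whether $\mathcal E$ occurs. With $\mathcal Z_V$ the alphabet of $Z_V$, (3) gives
$$H(Z_V^n|F,Z_{\rm w}^n)\le1+2\epsilon_nn\log|\mathcal Z_V|+n\log\Gamma-\log(1-2\epsilon_n).$$
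Dividing by $n$ completes the proof. $\blacksquare$

### C. Proof of Lemma 2

Full support gives $h>0$. Suppose that no $\delta$ works. Letting $\delta\to0$ and using compactness, we obtain a quadruple with $A_1+B_1=A_2+B_2=:\Sigma$, with all three pairs distributed as $\pi$, and with $H(A_2|A_1,B_1)\ge h$.

On the other hand, $H(A_2|A_1,B_1)\le H(A_2|\Sigma)=h$. Equality holds, so $(A_1,B_1)$ and $(A_2,B_2)$ are conditionally independent given $\Sigma$. If $\sigma=\mu*\nu$ denotes the law of $\Sigma$, then
$$\Pr(A_1=0,B_2=0)=\mu(0)\nu(0)\sum_w\frac{\mu(w)\nu(w)}{\sigma(w)}.\tag{4}$$

Since $\hat\sigma=\hat\mu\hat\nu\ge0$, Fourier inversion gives $\sigma(w)\le\sigma(0)$ for all $w$. Since $\hat\sigma(1)>0$, the law $\sigma$ is not uniform, so the inequality is strict for some $w$. Also, $\nu$ is symmetric because $\hat\nu$ is real, and hence $\sigma(0)=\sum_w\mu(w)\nu(w)$.

All the numerators in (4) are positive, so the sum there exceeds $1$. This contradicts $(A_1,B_2)\sim\pi$. $\blacksquare$

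### D. Proof of Theorem 1(i)

*Converse part.* This is Proposition 1.

*Achievability part.* Let $m=\min_eH(Y_e|Z_{\rm w})$. We show that $C_{\rm O}\ge m$. Root the tree at a vertex incident with every biased edge.

The root builds a private copy $\tilde X^n$ of the source. On its own edges it takes $\tilde Y_e^n=Y_e^n$. On every other edge it draws $\tilde Y_e^n$ independently, with the law of $Y_e^n$. Let $\tilde Z_{\rm w}=\tilde XW$ and $D=X^n-\tilde X^n$.

The component $D_e$ is zero on the edges of the root. Any other edge is unbiased, so $D_e$ is uniform on a fixed subgroup whatever the value of $\tilde Y_e^n$. Hence $D$ is independent of $\tilde X^n$.

Fix $\epsilon>0$ and note that $\max_eH(X|Y_e,Z_{\rm w})=H(X|Z_{\rm w})-m$. By Slepian–Wolf random binning [11], there is a function $M$ of $\tilde X^n$, of rate at most $H(X|Z_{\rm w})-m+\epsilon$, such that $\tilde X^n$ can be decoded from $(M,\tilde Z_{\rm w}^n,\tilde Y_e^n)$ with vanishing error for every $e$.

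The root announces $M$ and $\tilde Z_{\rm w}^n$, and its neighbours decode $\tilde X^n$. Each user who has decoded announces $D_e$ for every edge $e$ leading to a child. The child computes $\tilde Y_e^n=Y_e^n-D_e$ and decodes in turn. At the end, everyone knows $\tilde X^n$ and $D$, and therefore $X^n$.

With probability tending to one, the transcript equals $F^*=(M,\tilde Z_{\rm w}^n,D)$. This determines $Z_{\rm w}^n=\tilde Z_{\rm w}^n+DW$, so
$$H(X^n|F^*,Z_{\rm w}^n)=H(\tilde X^n|M,\tilde Z_{\rm w}^n)\ge n(m-\epsilon).$$
By Fano's inequality, $H(F|F^*)=o(n)$ for the actual transcript $F$. Thus $C_{\rm O}\ge m-\epsilon$. $\blacksquare$

### E. Proof of Theorem 1(ii)

Pairwise intersecting edges of a tree have a common vertex. So there are two disjoint biased edges $a$ and $b$, and some edge $c$ separates them. Let $\mu$ and $\nu$ be the laws that Lemma 1 provides for $P_a$ and $P_b$. Take $\pi,h,\delta$ from Lemma 2.

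*1) The source.* Let $k=k_0s$, where $k_0$ is a large integer independent of $s$, and let
$$d=\lfloor k(h-\delta)/\log q\rfloor.$$
For large $k_0$ we have $d\geq s$. We regard $\mathbb F_q^s$ as a subspace of $\mathbb F_q^d$ by padding with zeros.

Put $n_c=s$ and $Q=Y_c$. Give edge $a$ enough symbols to form $\mathbf A\sim\mu^k$ by applying the linear combination of Lemma 1 to $k$ disjoint groups. Form $\mathbf B\sim\nu^k$ on edge $b$ in the same way. In addition, give every edge $e\ne c$ a further $\lceil sH(P_c)/H(P_e)\rceil$ *spare* symbols. All lengths are then $O(s)$, and $C_{\rm S}=H(Q)=sH(P_c)$.

For a matrix $N\in\mathbb F_q^{k\times d}$, define the linear wiretapper
$$Z_{\rm w}=(\mathbf A+\mathbf B,\ \mathbf AN+Q).\tag{5}$$

*2) Choice of $N$.* Let $\tau$ be the distance between the laws of $(\mathbf A+\mathbf B,\mathbf AN)$ and $(\mathbf A+\mathbf B,U)$, where $U$ is independent and uniform on $\mathbb F_q^d$.

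Let $\mathcal B$ be the set of pairs $(x,y)\in\mathbb F_q^k\times\mathbb F_q^k$ that satisfy at least one of the following conditions:

- (B1) The joint type of $(x,y)$ is not within $\delta$ of $\pi$.
- (B2) Some $x'\ne x$ has $(x-x')N\in\mathbb F_q^s$ and has empirical conditional entropy at most $h-3\delta$ given $(x,y)$.

Choose $N$ uniformly at random. The maps $x\mapsto xN$ form a universal hash family, and $d\log q\le k(h-\delta)$. By the leftover hash lemma for i.i.d. sources [12], $\mathbb E\,\tau$ is exponentially small in $k$. So is the $\pi^k$-probability of (B1).

For (B2), fix $(x,y)$. By counting types [11], at most $(k+1)^{q^3}2^{k(h-3\delta)}$ vectors $x'$ meet the entropy condition. Each $x'\ne x$ satisfies $(x-x')N\in\mathbb F_q^s$ with probability $q^{s-d}$. Thus (B2) has probability at most
$$(k+1)^{q^3}q^{s+1}2^{-2\delta k}.$$

Hence there is $\rho>0$, independent of $s$ and $k_0$, such that for all large $k_0$ and all $s$, some $N$ satisfies
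$$\tau+\pi^k(\mathcal B)\le\eta:=q^s2^{-\rho k}=\big(q\,2^{-\rho k_0}\big)^s\le\tfrac12.\tag{6}$$
Fix such an $N$.

*3) The key capacity is large.* Couple the two laws that define $\tau$, independently of $Q$. This gives a variable $Z'$ that is independent of $Q$ and satisfies $\Pr(Z'\ne Z_{\rm w})\le\eta$. Conditioning on whether $Z'=Z_{\rm w}$, we get
$$H(Q)=H(Q|Z')\le h_2(\eta)+\eta s\log q+H(Q|Z_{\rm w}),$$
where $h_2$ is the binary entropy function.

By privacy amplification [12], the endpoints of $c$ extract from $Q^n$ a key of any rate below $H(Q|Z_{\rm w})$. The endpoints of every other edge extract a pad of the same length from their spare symbols, which do not appear in (5). The key is then forwarded along the tree by one-time pads. All extraction errors are exponentially small in $n$, so the secrecy condition holds. Therefore
$$C_{\rm W}\ge H(Q|Z_{\rm w})\ge C_{\rm S}-h_2(\eta)-\eta s\log q.\tag{7}$$

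*4) Omniscience leaks almost everything.* Apply Proposition 2 at the edge $c$. Here $\mathbf A$ is a function of $S$ and $\mathbf B$ is a function of $T$. Consider a $(g,g')$-collision with $g\ne g'$, and let $x,y,x',y'$ be the corresponding values of $\mathbf A$ and $\mathbf B$. By (5),
$$x+y=x'+y',\qquad(x-x')N=g'-g\in\mathbb F_q^s\setminus\{0\}.$$

We claim that one of $(x,y)$, $(x',y')$ and $(x,y')$ lies in $\mathcal B$. If none of them satisfies (B1), then Lemma 2 applies to the joint type of $(x,y,x',y')$. It bounds the empirical conditional entropy of $x'$ given $(x,y)$ by $h-3\delta$. Since $x'\ne x$, the pair $(x,y)$ then satisfies (B2). This proves the claim.

Consequently (1) holds for
$$\phi_1=\phi_2=\phi_3=\phi_4=\eta^{1/4}\Big(1+\eta^{-1}\mathbf 1\{(\mathbf A,\mathbf B)\in\mathcal B\}\Big).$$
By (6), each of these functions has mean at most $2\eta^{1/4}$, so $\gamma(g,g')\le2\eta^{1/4}$. Since $\sum_{g,g'}\sqrt{P_Q(g)P_Q(g')}\le q^s$, Proposition 2 gives
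$$C_{\rm O}\le\log\big(1+2q^s\eta^{1/4}\big).\tag{8}$$

Recall that $\eta=(q2^{-\rho k_0})^s$, and note that $h_2(\eta)\le2\sqrt\eta$. For a sufficiently large constant $k_0$, both the loss in (7) and the bound in (8) are at most $2^{-s}$ for every $s\ge1$. $\blacksquare$

## V. Minimum block length in the case $n_e=1$ for all $e\in E$

We now return to uniform symbols, one per edge. Assume that the source is *irreducible* in the sense of [3]. Equivalently, no coordinate vanishes identically on the code $\mathcal C=\{x\in\mathbb F_q^E:xW=0\}$. Then $C_{\rm O}=C_{\rm W}=\log q$.

By [3], *perfect* (zero-error) omniscience with leakage $nR_{\rm L}$ is possible whenever $n>\log_q|E|$, and that paper asks for the least such block length. Let $n^*$ be the least number of codewords of $\mathcal C$ that have no common zero coordinate. This is the critical exponent of $\mathcal C$ [10].

**Theorem 2.** Consider an irreducible source with one uniform symbol per edge. If $n\ge n^*$, a linear non-interactive scheme achieves perfect omniscience with leakage $nR_{\rm L}$. If $n<n^*$, every perfect omniscience scheme, linear or not, has $H(Z_V^n|F,Z_{\rm w}^n)=0$.

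*Proof.* For $n\ge n^*$ we follow the construction of [3]. Take $v_1,\dots,v_n\in\mathcal C$ with no common zero, and a basis $\theta_1,\dots,\theta_n$ of $\mathbb F_{q^n}$ over $\mathbb F_q$. The vector $u=\sum_i\theta_iv_i$ has no zero entry, and $uW=0$.

View $Y_e^n$ as an element of $\mathbb F_{q^n}$. Each user announces $Y_e^n/u_e-Y_{e'}^n/u_{e'}$ for all pairs $e,e'$ of its edges. This reveals $X^n$ exactly up to adding an $\mathbb F_{q^n}$-multiple of $u$. Any one edge removes the ambiguity, whereas $Z_{\rm w}^n$ is already determined by the transcript. So $n\log q$ bits remain secret.

Now let $n<n^*$. Take two source blocks with the same value of $Z_{\rm w}^n$ that can produce the same transcript. They differ by $n$ codewords, so they agree on some edge $c$. By (G) with zero error, $X^n$ is a function of $(Y_c^n,F)$. The two blocks are therefore equal. $\blacksquare$

For example, let $\mathcal C$ be the simplex code of dimension $r\ge2$, so that $|E|=(q^r-1)/(q-1)$. Any $r-1$ linear forms on $\mathbb F_q^r$ have a common projective zero, so $n^*=r$. This is the least integer exceeding $\log_q|E|$. For these sources, the block length in [3] cannot be reduced at all.

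## VI. Conclusion and future direction

For tree-PIN sources with prescribed non-degenerate symbol laws, duality holds against every linear wiretapper exactly when the biased edges share a vertex. Otherwise it can fail by almost the whole key capacity. In particular, a proof of the conjectured duality for finite linear sources would have to use exact uniformity, and not only linearity and independence.

That conjecture remains open. We also do not know the smallest possible constant $\kappa$ in Theorem 1(ii) as the bias tends to zero, or the exact minimum block length when the edges carry several symbols.

## References

[1] I. Csiszár and P. Narayan, "Secrecy capacities for multiple terminals," *IEEE Trans. Inf. Theory*, vol. 50, no. 12, 2004.

[2] C. Chan, N. Kashyap, P. K. Vippathalla and Q. Zhou, "Secure information exchange for omniscience," *Proc. IEEE ISIT*, 2020.

[3] P. K. Vippathalla, C. Chan, N. Kashyap and Q. Zhou, "Secret key agreement and secure omniscience of tree-PIN source with linear wiretapper," *Proc. IEEE ISIT*, 2021; full version arXiv:2102.01771.

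[4] P. K. Vippathalla, C. Chan, N. Kashyap and Q. Zhou, "Wiretap secret key agreement via secure omniscience," arXiv:2112.00394.

[5] A. Poostindouz and R. Safavi-Naini, "Wiretap secret key capacity of tree-PIN," arXiv:1903.06134.

[6] M. Ozols, G. Smith and J. A. Smolin, "Bound entangled states with private key and their classical counterpart," arXiv:1305.0848.

[7] K. Horodecki, M. Horodecki, P. Horodecki and J. Oppenheim, "Secure key from bound entanglement," *Phys. Rev. Lett.*, vol. 94, 160502, 2005.

[8] Z. Bar-Yossef, T. S. Jayram, R. Kumar and D. Sivakumar, "An information statistics approach to data stream and communication complexity," *J. Comput. Syst. Sci.*, vol. 68, no. 4, 2004.

[9] P. K. Vippathalla, C. Chan, N. Kashyap and Q. Zhou, "Positivity of secret key capacity for hypergraphical sources with a linear wiretapper," *Proc. IEEE ITW*, 2022.

[10] H. H. Crapo and G.-C. Rota, *On the Foundations of Combinatorial Theory: Combinatorial Geometries*. MIT Press, 1970.

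[11] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge Univ. Press, 2011.

[12] C. H. Bennett, G. Brassard, C. Crépeau and U. M. Maurer, "Generalized privacy amplification," *IEEE Trans. Inf. Theory*, vol. 41, no. 6, 1995.

## Appendix: Proof of Lemma 1

Let $\Xi=\{\xi:\hat P(\xi)\ne0\}$ and $\Xi_1=\{\xi:|\hat P(\xi)|=1\}$. Let $\Delta$ be the set of differences of two points in the support of $P$. We first show that the products $\xi t$, with $\xi\in\Xi$ and $t\in\Delta$, generate $(\mathbb F_q,+)$.

Suppose they do not. Then a non-trivial character equals $1$ on all of them. That is, there is $\lambda\ne0$ with $\psi(\lambda\xi t)=1$ for all $\xi\in\Xi$ and $t\in\Delta$. For each $\xi\in\Xi$, the function $x\mapsto\psi(\lambda\xi x)$ is then constant on the support of $P$. Hence $\lambda\Xi\subseteq\Xi_1\subseteq\Xi$, and comparing cardinalities gives $\Xi=\Xi_1$.

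Translate $P$ so that $0$ lies in its support, which does not change $|\hat P|$. Now $\Xi_1$ is a subgroup, and $\hat P$ is its indicator function. So $P$ is uniform on the annihilator of $\Xi_1$, contradicting the assumption that it is biased.

Finally, take i.i.d. symbols $X_{\xi,j},X'_{\xi,j}$ with law $P$, and let $\mu$ be the law of
$$\sum_{\xi\in\Xi}\ \sum_{j=1}^{\ell}\xi\,(X_{\xi,j}-X'_{\xi,j}).$$
The products $\xi t$ generate the finite group $(\mathbb F_q,+)$ and $0\in\Delta$, so $\mu$ has full support when $\ell$ is large. Moreover,
$$\hat\mu(\lambda)=\prod_{\xi\in\Xi}|\hat P(\lambda\xi)|^{2\ell},$$
which is non-negative for every $\lambda$ and positive at $\lambda=1$. $\blacksquare$
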